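# Convergence or Collapse in Power-Controlled Hamiltonian Systems with Fast Interconnection: Application to DC Networks with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study port-Hamiltonian systems with quadratic energy and constant power loads when the lossless interconnection is fast. For a DC network, this means that the line impedances are scaled down while loads and capacitors stay fixed. The slow dynamics is a gradient flow in which every candidate for a sustained oscillation is a saddle. We deduce the following for every network topology, almost all line parameters and any fixed undervoltage level: once the impedances are small enough, almost every trajectory either converges to the operating point or falls below that level. For rationally independent modal frequencies and a stable operating point, we also determine the limit of the region of attraction. It is the domain of convergence of an explicit power series in the modal energies. Outside it, all but a locally vanishing volume of initial states collapse in finite time. No resistive load is required. The smallness threshold is not explicit.

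## 1 Introduction

A constant power load (CPL) draws more current when its voltage falls. In a network of inductors and capacitors this acts as negative damping, and it is associated with two kinds of failure: sustained oscillation and voltage collapse [2,3]. Monshizadeh, Machado, Ortega and van der Schaft [1] placed such networks in the class of power-controlled Hamiltonian (P<sub>w</sub>H) systems, that is, port-Hamiltonian systems whose inputs are powers. Using the shifted Hamiltonian as a Lyapunov function, they found an ellipsoid inside the region of attraction (ROA). Their condition requires shunt resistors that dominate the CPLs, so it does not apply to pure CPLs.

Other large-signal results use Brayton–Moser potentials [4–7] or the numerical tools reviewed in [3]. These give inner estimates, and leave open where the ROA ends and what happens beyond it. More is known for the first-order model without inductors. That model is monotone, it has at most one stable equilibrium, and all its solutions collapse if it has no equilibrium [8]. Inductors destroy the monotonicity and make oscillations possible. We know of no exact description of the ROA for multi-port networks with inductive lines.

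In this paper we answer both questions when the interconnection matrix is $J/\varepsilon$ with $\varepsilon$ small. In a DC network this is the regime of a small steady-state voltage drop, of order $\varepsilon^2$. Loads, damping rates and disturbances remain of order one. There are two main results.

- **Convergence or collapse (Theorem 1).** Suppose that the operating point is stable for the averaged dynamics. For small $\varepsilon$, its averaged basin is attracted, and almost every other initial state leads to an arbitrarily deep voltage sag. This holds whatever the resonances of $J$. Under a finiteness condition and for a fixed undervoltage level, the alternative holds almost everywhere at each sufficiently small $\varepsilon$.
- **The limiting ROA (Theorem 2).** If the frequencies are rationally independent and the loads act only on oscillatory modes, the ROA converges in measure to an explicit set. This set is logarithmically convex jointly in the modal energies and the load powers.

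For DC networks, the nonresonance and finiteness conditions hold for almost all line parameters (Corollary 1).

Several ingredients are classical: averaging [9], the co-content function [4], Zubov's series [10], and the avoidance of saddles by gradient methods [11]. Lemma 2 is related to the uniqueness of stable solutions of equations with convex nonlinearities [8,12]. The new step is to combine such uniqueness with the symmetry created by the lossless motion, which excludes stable oscillations. The singularity at zero voltage, where classical averaging fails, is handled by a volume estimate.

Section 2 introduces the model. Section 3 proves the dichotomy, and Section 4 characterizes the ROA. Section 5 treats DC networks, and Section 6 concludes.

**Notation.** The $k$th coordinate vector is $\mathbf e_k$, and $A[d]:=d^\top Ad$. "Null" and "almost every" refer to Lebesgue measure. For a multi-index $\alpha$ we write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $h^\alpha=\prod_jh_j^{\alpha_j}$. Sums over $k$ run over the loads. Constants denoted by $c,C$ are positive and independent of small $\varepsilon$.

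## 2 Model

We consider the P<sub>w</sub>H system

$$\dot x=(\varepsilon^{-1}J-R)\nabla\mathcal H(x)+G(x)\bar u+u_c^\varepsilon,\qquad \mathcal H(x)=\tfrac12x^\top\mathcal Mx,\tag{1}$$

with $x\in\mathbb R^n$, constant matrices $J=-J^\top$, $R\ge0$, $\mathcal M>0$, and a constant vector $u_c^\varepsilon$. The $k$th entry of $G(x)\bar u$ is $-P_k/(\mathcal Mx)_k$, with $P_k>0$, if $k$ is a load index. It is zero otherwise. There is at least one load, and the state space is the set where all load efforts $(\mathcal Mx)_k$ are positive.

**Assumption 1.** For small $\varepsilon$ there is an equilibrium $\bar x_\varepsilon$ whose load efforts converge to positive limits $\bar e_k$ as $\varepsilon\to0$.

Put $\hat J=\mathcal M^{1/2}J\mathcal M^{1/2}$, $\hat R=\mathcal M^{1/2}R\mathcal M^{1/2}$, and

$$\xi=\mathcal M^{1/2}(x-\bar x_\varepsilon),\qquad c_k^\varepsilon=\frac{\mathcal M^{1/2}\mathbf e_k}{(\mathcal M\bar x_\varepsilon)_k},\qquad \nu_k^\varepsilon(\xi)=1+(c_k^\varepsilon)^\top\xi .$$

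The shifted Hamiltonian of [1] is $\mathcal S=\frac12|\xi|^2$, and $\nu_k^\varepsilon$ is the $k$th load effort divided by its equilibrium value. We write $c_k,\nu_k$ for the limits as $\varepsilon\to0$.

**Lemma 1.** [Shifted model] In these coordinates, (1) reads

$$\dot\xi=(\varepsilon^{-1}\hat J-\hat R)\xi+\sum_kP_kc_k^\varepsilon\Big(1-\frac1{\nu_k^\varepsilon(\xi)}\Big).\tag{2}$$

*Proof.* Subtract the steady-state equation, multiply by $\mathcal M^{1/2}$, and use $(\mathcal Mx)_k=(\mathcal M\bar x_\varepsilon)_k\,\nu_k^\varepsilon$. ∎

A solution can cease to exist only if $\liminf\min_k\nu_k^\varepsilon=0$ at a finite time. We then say that it *collapses*. Initial states outside the state space count as collapsed. For $\eta\in(0,1)$, a solution is *$\eta$-safe* if $\nu_k^\varepsilon\ge\eta$ for all $k$ and all $t\ge0$. The ROA of $\xi=0$ is denoted by $\mathcal A^\varepsilon$.

The closure $\mathbb T$ of $\{e^{t\hat J}:t\in\mathbb R\}$ is a torus of orthogonal matrices. Let $\mathbb E$ denote the average over $U\in\mathbb T$ with respect to Haar measure, and put $\bar R=\mathbb E\,U^\top\hat RU$.

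**Assumption 2.** $\bar R>0$. That is, every nonzero lossless motion dissipates some energy in $R$.

Define

$$\mathcal D=\{a:\nu_k(Ua)>0\ \ \forall U,k\},\qquad \mathcal D_\eta=\{a:\nu_k(Ua)\ge\eta\ \ \forall U,k\}.$$

The set $\mathcal D$ is open and convex, with closure $\mathcal D_0$. On $\mathcal D$, the *averaged co-content*

$$\mathcal F(a)=\tfrac12\bar R[a]+\sum_kP_k\,\mathbb E\big[\log\nu_k(Ua)-c_k^\top Ua\big]$$

is real analytic and $\mathbb T$-invariant. The *averaged system* is

$$\dot a=-\bar Ra+\sum_kP_k\,\mathbb E\Big[U^\top c_k\Big(1-\frac1{\nu_k(Ua)}\Big)\Big]=-\nabla\mathcal F(a).\tag{3}$$

We denote its flow on $\mathcal D$ by $\Phi_t$, and write $\Sigma(a)=\nabla^2\mathcal F(a)$. The origin is a critical point of $\mathcal F$. A critical point that is moved by $\mathbb T$ represents a sustained oscillation.

We treat two cases:

- **(S)** $\Sigma(0)>0$. Then $\mathcal A$ denotes the ROA of the origin for (3).
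- **(U)** $\Sigma(0)$ has a negative eigenvalue, and $c_k\perp\ker\hat J$ for all $k$. Then $\mathcal A:=\emptyset$.

**Remark 1.** [Comparison with shifted passivity] The matrix $\Sigma(0)$ is the average over $\mathbb T$ of $\hat R-\sum_kP_kc_kc_k^\top$. The condition $R+Z(\bar x)>0$ of [1] asks that the latter matrix be positive definite before averaging. Condition (S) also gives credit for resistors that are not located at the loads. If $J=0$, no averaging takes place, and $\mathcal A$ is the exact ROA. The synchronous generator of [1, Sec. 6] is of this type.

## 3 Main Result: Convergence or Collapse

Call a critical point $a$ of $\mathcal F$ a *saddle* if $\Sigma(a)$ has a negative eigenvalue.

**Lemma 2.** [Oscillations are saddles] At most one critical point of $\mathcal F$ is not a saddle, and such a point is fixed by $\mathbb T$. In case (S), every nonzero critical point is a saddle. In case (U), every critical point is a saddle.

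*Proof.* Let $a\ne b$ be critical points. Put $d=a-b$, $v_k=\nu_k(Ua)$ and $w_k=\nu_k(Ub)$, so that $c_k^\top Ud=v_k-w_k$. Then

$$0=d^\top\big(\nabla\mathcal F(a)-\nabla\mathcal F(b)\big)=\bar R[d]-\sum_kP_k\,\mathbb E\frac{(v_k-w_k)^2}{v_kw_k}.\tag{4}$$

Also $\Sigma(a)[d]=\bar R[d]-\sum_kP_k\mathbb E\,(v_k-w_k)^2/v_k^2$, and likewise at $b$. Adding these two expressions and subtracting twice (4) gives

$$\Sigma(a)[d]+\Sigma(b)[d]=-\sum_kP_k\,\mathbb E\frac{(v_k-w_k)^4}{v_k^2w_k^2}.$$

The right-hand side is negative. Otherwise $v_k\equiv w_k$ for all $k$, and (4) would give $\bar R[d]=0$. Hence $a$ or $b$ is a saddle.

The set of critical points that are not saddles is $\mathbb T$-invariant and has at most one element. That element is therefore fixed by $\mathbb T$, so it lies in $\ker\hat J$. In case (S) it is the origin. In case (U), a point of $\ker\hat J$ has $\nu_k\equiv1$, so it is critical only if $\bar Ra=0$. This leaves only the origin, which is a saddle. ∎

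To compare (2) with (3), let $\Phi^\varepsilon_t(\xi(0))=e^{-t\hat J/\varepsilon}\xi(t)$. The time-one map of (2) is

$$\Pi_\varepsilon=W_\varepsilon\Phi_1^\varepsilon,\qquad W_\varepsilon=e^{\hat J/\varepsilon}\in\mathbb T .$$

For a solution on $[0,T]$, put $\Theta_T=\int_0^T\sum_k(\nu_k^\varepsilon)^{-2}\,dt$.

**Lemma 3.** [Averaging]

(a) Let $\varepsilon_i\to0$ and $\eta\in[0,1)$. Let $\xi^i$ be solutions on $[0,T]$ with $\xi^i(0)\to a_0$, with $\Theta_T$ bounded, and with $\nu_k^{\varepsilon_i}\ge\eta$ for all $k$. Then a subsequence of $a^i(t)=e^{-t\hat J/\varepsilon_i}\xi^i(t)$ converges uniformly to an absolutely continuous function $a(t)\in\mathcal D_\eta$. This limit satisfies $\int_0^T\mathbb E\,\nu_k(Ua)^{-2}dt<\infty$, and it satisfies the first equality in (3) for almost every $t$. If $\eta>0$, then $a(t)=\Phi_t(a_0)$.

(b) If $\Phi_T$ is defined on a compact set $K$, then so is $\Phi^\varepsilon_T$ for small $\varepsilon$. Moreover, $\Phi_t^\varepsilon\to\Phi_t$ and $D\Phi_t^\varepsilon\to D\Phi_t$ uniformly on $[0,T]\times K$.

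*Proof.* (a) We have $|\dot a^i|\le C(1+|a^i|+\sum_k1/\nu_k^{\varepsilon_i})$. By Gronwall's inequality, $a^i$ is bounded in $H^1(0,T)$, so a subsequence converges uniformly. For every continuous $\phi$,

$$\int_0^t\phi\big(e^{s\hat J/\varepsilon_i},a^i(s)\big)\,ds\ \longrightarrow\ \int_0^t\mathbb E\,\phi(U,a(s))\,ds .\tag{5}$$

This follows by approximating $a$ with step functions and using the equidistribution of $e^{s\hat J}$ in $\mathbb T$. In the three applications below, the difference between $c_k^{\varepsilon_i}$ and $c_k$ contributes a uniformly vanishing error.

First, $\phi=\max(\eta-\nu_k,0)$ gives $a(t)\in\mathcal D_\eta$. Second, $\phi=\max(\nu_k,\delta)^{-2}$ with $\delta\downarrow0$ gives the integral bound. Third, apply (5) to the vector field governing $a^i$, with $\nu_k$ replaced by $\max(\nu_k,\delta)$. Since

$$0\le\frac1\nu-\frac1{\max(\nu,\delta)}\le\frac\delta{\nu^2}\qquad(\nu>0),$$

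this replacement changes both sides of (5) by $O(\delta)$, uniformly in $i$. Letting $\delta\downarrow0$ proves (3). For $\eta>0$ we have $\mathcal D_\eta\subset\mathcal D$, where solutions are unique.

(b) The averaged solutions sweep out a compact subset of $\mathcal D$, near which the field in the rotating frame is smooth. The claim is the first-order averaging theorem for quasi-periodic fields [9, Ch. 4], applied to the equation together with its variational equation. ∎

**Lemma 4.** [Saddles trap null sets] Let $\mathcal O$ be the $\mathbb T$-orbit of a saddle. There is $\delta>0$ such that, for all small $\varepsilon$, the points whose forward $\Pi_\varepsilon$-iterates all stay within distance $\delta$ of $\mathcal O$ form a null set. The same holds for $\Phi_1$.

*Proof.* For $b\in\mathcal O$, let $Q_b\neq0$ be the orthogonal projector onto the negative eigenspace of $\Sigma(b)$. By invariance, $Q_{Ub}=UQ_bU^\top$, and the spectrum of $\Sigma(b)$ does not depend on $b$. The matrix $D\Phi_1(b)=e^{-\Sigma(b)}$ commutes with $Q_b$. It stretches the range of $Q_b$ by at least some $\lambda>1$, and has norm at most one on the kernel.

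For $p$ near the compact manifold $\mathcal O$, let $\pi p$ be the nearest point of $\mathcal O$. Call a pair $(p,p')$ *separating* if $d=p'-p\ne0$ satisfies $|Q_{\pi p}d|\ge|(I-Q_{\pi p})d|$.

Let $\kappa>0$. By Lemma 3(b), if $r$ and $\varepsilon$ are small, $\operatorname{dist}(p,\mathcal O)\le r$ and $|d|\le r$, then

$$\big|\Pi_\varepsilon p'-\Pi_\varepsilon p-W_\varepsilon e^{-\Sigma(\pi p)}d\big|\le\kappa|d|,\qquad \big\|Q_{\pi(\Pi_\varepsilon p)}-W_\varepsilon Q_{\pi p}W_\varepsilon^\top\big\|\le\kappa .$$

For small $\kappa$, the image of such a separating pair is therefore separating. In this step $|Q_{\pi p}d|$ grows by a factor of at least $(1+\lambda)/2$, and $|d|$ grows by a factor of at most $L:=\|e^{-\Sigma(b)}\|+1$.

The tangent space of $\mathcal O$ at $b$ lies in $\ker\Sigma(b)$. After decreasing $r$, we thus have $|Q_b(b'-b)|\le|b'-b|/4$ for all $b,b'\in\mathcal O$ with $|b'-b|\le(L+1)r$. Put $\delta=r/10$.

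Suppose that two trapped points form a separating pair with $|d|\le r$. Some iterate of the pair is then separating with $r<|d|\le Lr$. Its difference $d$ is within $2\delta$ of $\pi p'-\pi p$, so

$$|Q_{\pi p}d|\le\tfrac14(|d|+2\delta)+2\delta<\tfrac12|d| .$$

This contradicts $|Q_{\pi p}d|\ge|d|/\sqrt2$.

Every trapped point is therefore the vertex of a solid cone of radius $r$ that contains no other trapped point. The trapped set is Borel and has no density point, so it is null. For $\Phi_1$, use the same proof with $W_\varepsilon=I$. ∎

**Theorem 1.** [Convergence or collapse] Let Assumptions 1 and 2 hold, together with (S) or (U).

1. Every compact subset of $\mathcal A$ lies in $\mathcal A^\varepsilon$ for all small $\varepsilon$.
2. For almost every $\xi_0\notin\mathcal A$ and every $\eta\in(0,1)$, the solution from $\xi_0$ fails to be $\eta$-safe for all small $\varepsilon$.
3. Fix $\eta\in(0,1)$, and suppose that $\mathcal D_\eta$ contains finitely many $\mathbb T$-orbits of critical points. Then there is $\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$, the initial states of $\eta$-safe solutions that do not converge to the equilibrium form a null subset of $\mathbb R^n$. In case (U), the initial states of all $\eta$-safe solutions form a null set.

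*Proof.* 1. We may assume (S), so that $\|D\Phi_1(0)\|<1$. Both $\Phi_1^\varepsilon$ and $W_\varepsilon$ fix the origin, and $W_\varepsilon$ is orthogonal. By Lemma 3(b), $\Pi_\varepsilon$ is a contraction of a fixed ball $B_r$ about the origin for all small $\varepsilon$. The same lemma controls intermediate times, so $B_r\subset\mathcal A^\varepsilon$. A compact subset of $\mathcal A$ is mapped into $B_{r/2}$ by some $\Phi_T$, and hence into $B_r$ by (2).

2. Let $X_\eta$ be the closed set of points whose averaged solution stays in $\mathcal D_\eta$ for all $t\ge0$. On $\mathcal D_\eta$ the load term in (3) is bounded. Since $\bar R>0$, these solutions are bounded.

By Łojasiewicz's theorem [13], a solution of an analytic gradient flow that stays in a compact subset of its domain converges to a critical point. For a point of $X_\eta\setminus\mathcal A$, this limit is a saddle by Lemma 2. Countably many of the neighborhoods in Lemma 4 cover all saddles. So $X_\eta\setminus\mathcal A$ is contained in countably many preimages of null sets under the diffeomorphisms $\Phi_m$, $m\in\mathbb N$, and it is null.

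If the solution from $\xi_0$ is $\eta$-safe along a sequence $\varepsilon_i\to0$, then $\xi_0\in X_\eta$ by Lemma 3(a). Taking $\eta=1/2,1/3,\dots$ proves the claim.

3. The linear part of (2) is non-expansive. By linear averaging, its time-one map is $W_\varepsilon(e^{-\bar R}+o(1))$. Along an $\eta$-safe solution the load term is bounded, so

$$|\xi(t+1)|\le\theta|\xi(t)|+C,$$

with $\theta<1$ independent of small $\varepsilon$. All $\eta$-safe solutions thus end up in one closed ball $\bar B$ about the origin.

Let $X=X_\eta\cap\bar B$, which is compact and $\mathbb T$-invariant. Given any neighborhood $X'$ of $X$, every $\eta$-safe solution eventually stays in $X'$, provided that $\varepsilon$ is small. Otherwise, shifting time would give $\varepsilon_i\to0$ and $\eta$-safe solutions that start in $\bar B$ at a fixed distance from $X$. This contradicts Lemma 3(a).

Choose disjoint open invariant neighborhoods $\mathcal N_l$ of the finitely many critical orbits in $X$. For saddles, take them inside the neighborhoods of Lemma 4. For the origin in case (S), take a ball inside $B_r$. Make them so small that $\Pi_\varepsilon\mathcal N_l$ meets no other $\mathcal N_{l'}$ for small $\varepsilon$. Put $\mathcal N=\bigcup_l\mathcal N_l$.

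On the compact set $X\setminus\mathcal N$ we have $\mathcal F-\mathcal F\circ\Phi_1>2\beta$ for some $\beta>0$. Surround the critical values of $\mathcal F$ in $X$ by open intervals of total length less than $\beta/2$. Let $g:\mathbb R\to\mathbb R$ be continuous, with slope zero on these intervals and slope one elsewhere.

By invariance, $\mathcal F\circ\Pi_\varepsilon\to\mathcal F\circ\Phi_1$ uniformly near $X$. Near a noncritical point of $X$, the map $\Pi_\varepsilon$ therefore decreases $\mathcal F$. Near a critical point, it leaves $g\circ\mathcal F$ unchanged. By compactness, there is a compact neighborhood $X'$ of $X$ such that, for small $\varepsilon$,

$$g(\mathcal F(\Pi_\varepsilon p))\le g(\mathcal F(p))-\beta\,\mathbb 1_{\{p\notin\mathcal N\}}\qquad(p\in X').$$

Since $\mathcal F$ is bounded on $X'$, an $\eta$-safe solution lies outside $\mathcal N$ at only finitely many integer times. Its iterates eventually stay in a single $\mathcal N_l$. If $\mathcal N_l$ surrounds a saddle, the initial state lies in a null set, by Lemma 4 and pullback under iterates of $\Pi_\varepsilon$. Otherwise (S) holds and the solution converges to the origin. ∎

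Part 3 concerns the original system on the infinite time interval. In particular, it excludes attracting periodic, quasi-periodic or chaotic motions whose load efforts stay strictly above the level $\eta$.

## 4 The Region of Attraction

Theorem 1 leaves two points open. It describes $\mathcal A$ only as a basin, and it allows a solution to recover after a very deep sag. We settle both in the absence of resonances.

### 4.1 Modal equations

**Assumption 3.** $c_k\perp\ker\hat J$ for all $k$. The nonzero eigenvalues $\pm\mathrm i\omega_j$ of $\hat J$ are simple, and the $\omega_j>0$ are rationally independent.

The torus now rotates the eigenplanes $\mathcal E_j$ independently. Let $a_j$ be the component of $a$ in $\mathcal E_j$, and define

$$h_j=|a_j|^2,\qquad b_{kj}=|\text{component of }c_k\text{ in }\mathcal E_j|,\qquad 2\gamma_j=\text{trace of the compression of }\hat R\text{ to }\mathcal E_j .$$

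Then $\bar R$ equals $\gamma_jI$ on $\mathcal E_j$. Moreover, $y_k:=c_k^\top Ua$ is distributed as $\sum_jb_{kj}\sqrt{h_j}\cos\theta_j$, with independent uniform phases.

In (3), the component in $\ker\hat J$ decouples and decays. So does every mode with $b_{kj}=0$ for all $k$. We discard these components, number the remaining modes $1,\dots,N$, and identify $\mathcal D$, $\mathcal D_\eta$ and $\mathcal A$ with sets of vectors $h\ge0$. In particular,

$$\mathcal D=\Big\{h\ge0:\ \sum_jb_{kj}\sqrt{h_j}<1\ \ \forall k\Big\}.$$

The closure $\mathcal D_0$ is compact, and it is closed under decreasing $h$.

We have $\mathcal F=\frac12\sum_j\gamma_jh_j-\psi(h)$, where

$$\psi(h)=\sum_kP_k\sum_{m\ge1}\frac{\mathbb E\,y_k^{2m}}{2m}=\sum_{\alpha\ne0}\psi_\alpha h^\alpha,\qquad \psi_\alpha=\frac{(2|\alpha|-1)!}{4^{|\alpha|}(\alpha!)^2}\sum_kP_k\prod_jb_{kj}^{2\alpha_j}.\tag{6}$$

The formula for $\psi_\alpha$ follows from the multinomial theorem and $\mathbb E\cos^{2m}\theta=4^{-m}\binom{2m}m$. Hence (3) becomes

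$$\dot h_j=h_j\big(-\sigma_j+q_j(h)\big),\qquad \sigma_j=2\gamma_j-\sum_kP_kb_{kj}^2,\qquad q_j=4\big(\partial_j\psi-\partial_j\psi(0)\big).\tag{7}$$

Case (S) means that all $\sigma_j>0$, and case (U) that some $\sigma_j<0$. Each $q_j$ is a power series with nonnegative coefficients and no constant term, and $q_j(h)\ge ch_j$.

We read $h_jq_j(h)$ as a power series with values in $[0,\infty]$. By (6),

$$\sum_jh_jq_j(h)=2\sum_kP_k\sum_{m\ge2}\mathbb E\,y_k^{2m},$$

which is infinite outside $\mathcal D_0$.

Consider the integral equation

$$h_j(t)=e^{-\sigma_jt}z_j+\int_0^te^{-\sigma_j(t-s)}(h_jq_j)(h(s))\,ds .\tag{8}$$

Its Picard iterates, started at zero, increase to its smallest nonnegative solution $\hat h(t;z)$, with values in $[0,\infty]^N$. For each $t$, this is a power series in $z$ with nonnegative coefficients and no constant term. Consequently it is lower semicontinuous in $z$, and

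$$\hat h(t;\lambda z)\ge\lambda\hat h(t;z)\qquad(\lambda\ge1).\tag{9}$$

As long as (7) has a solution in $\mathcal D$, minimality and uniqueness show that $\hat h$ equals that solution.

**Lemma 5.** [Scaling] Assume (S). If $\lambda>1$ and $\hat h(t;\lambda^2z)\in\mathcal D_0$ for all $t\ge0$, then $z\in\mathcal A$.

*Proof.* By (9), $h(t)=\hat h(t;z)$ and $h^+(t)=\hat h(t;\lambda z)$ stay in a compact subset of $\mathcal D$. They therefore solve (7), and $h^+\ge\lambda h$. For each $j$ with $z_j>0$,

$$\frac d{dt}\log\frac{h_j^+}{h_j}=q_j(h^+)-q_j(h)\ge(\lambda-1)q_j(h)\ge\kappa h_j$$

for some $\kappa>0$.

Put $I_j(t)=\int_0^th_j\,ds$. Since $h_j^+$ is bounded, the last inequality gives $\dot I_je^{\kappa I_j}\le C$. Hence $I_j(t)=O(\log t)$. The components with $z_j=0$ vanish identically. Thus $h(t)$ comes arbitrarily close to the origin, which is asymptotically stable. ∎

### 4.2 Characterizing the ROA

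In case (S), write $q_j=\sum_{\alpha\neq0}q_{j,\alpha}h^\alpha$, so that $q_{j,\alpha}=4(\alpha_j+1)\psi_{\alpha+\mathbf e_j}$. For $\alpha\neq0$, define $V_\alpha\ge0$ recursively by

$$(\sigma^\top\alpha)\,V_\alpha=\mathbb 1_{\{|\alpha|=1\}}+\sum_{\substack{0\ne\beta\le\alpha\\ \beta\ne\alpha}}V_\beta\sum_j\beta_j\,q_{j,\alpha-\beta},\tag{10}$$

and put

$$\mu(h)=\limsup_{m\to\infty}\Big(\sum_{|\alpha|=m}V_\alpha h^\alpha\Big)^{1/m}.$$

**Theorem 2.** [The limiting ROA] Let Assumptions 1–3 and (S) hold.

1. $\mathcal A=\{\mu(h)<1\}$.
2. Let $K\subset\mathbb R^n$ be a compact set on which $\mu(h(\xi))>1$. There is $T$ such that the volume of the initial states in $K$ that have not collapsed by time $T$ tends to zero as $\varepsilon\to0$.
3. For every bounded measurable $B\subset\mathbb R^n$, we have $\operatorname{vol}\big(B\cap(\mathcal A^\varepsilon\triangle\mathcal A)\big)\to0$ as $\varepsilon\to0$.
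4. For fixed $\bar e_k$, the function $\log\mu$ is convex and nondecreasing in $(\log h_j,\log P_k)$, on the set where all $\sigma_j>0$.

If (S) is replaced by $\sigma_j<0$ for some $j$, the conclusion of part 2 holds for every compact $K\subset\{h_j>0\}$, and part 3 holds with $\mathcal A=\emptyset$.

*Proof.* 1. The function $V(z)=\int_0^\infty\sum_j\hat h_j(t;z)\,dt$ is a power series with nonnegative coefficients. It is finite on $\mathcal A$, where solutions decay exponentially. Near the origin it satisfies

$$\sum_j\partial_jV\;h_j(-\sigma_j+q_j)=-\sum_jh_j ,$$

so its coefficients are given by (10).

If $z\in\mathcal A$, then $\lambda z\in\mathcal A$ for some $\lambda>1$, because $\mathcal A$ is open. Hence $\mu(z)\le1/\lambda<1$.

Conversely, let $\mu(z)<1$. Then $V(\lambda^2z)<\infty$ for some $\lambda>1$, so $\hat h(t;\lambda^2z)$ is finite for almost every $t$. By (8), the terms $h_jq_j$ are locally integrable along this solution. The solution is therefore continuous and stays in $\mathcal D_0$. Lemma 5 gives $z\in\mathcal A$.

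2. We proceed in three steps.

*Step 1: the averaged equation has no solution up to time $T$.* Let $\mu(z)>1$, and choose $\lambda>1$ with $\mu(z/\lambda^2)>1$. By part 1 and Lemma 5, $\hat h(t;z)\notin\mathcal D_0$ for some $t$. For fixed $t$ this condition is open in $z$, by lower semicontinuity. So there is one $T$ such that, for each $z\in h(K)$, it holds at some $t\le T$. Every nonnegative solution of (8) dominates $\hat h$. Thus (8) has no $\mathcal D_0$-valued solution on $[0,T]$ with $z\in h(K)$.

*Step 2: surviving solutions have large $\Theta_T$.* We claim that the infimum of $\Theta_T$, over the solutions from $K$ that exist on $[0,T]$, tends to infinity as $\varepsilon\to0$. Otherwise Lemma 3(a) gives a limit $a(t)\in\mathcal D_0$ that starts in $K$. For almost every $t$ it satisfies

$$\dot h_j=-2\gamma_jh_j-2\sum_kP_k\,\mathbb E\frac{c_k^\top Ua_j}{1+y_k}.$$

Inside $\mathcal D$, the right-hand side equals $-\sigma_jh_j+h_jq_j(h)$.

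The same identity holds at boundary points where every $1/(1+y_k)$ is integrable. To see this, replace $a$ by $sa$ and let $s\uparrow1$. The averages converge by dominated convergence, since $1+sy_k\ge\min(1,1+y_k)$. The power series converges monotonically. So $h(t)$ solves (8), which contradicts Step 1.

*Step 3: large $\Theta_T$ has small volume.* The divergence of the field in (2) is

$$-\operatorname{tr}\hat R+\sum_kP_k|c_k^\varepsilon|^2(\nu_k^\varepsilon)^{-2}.$$

Let $K_l$ be the set of initial states in $K$ whose solutions exist on $[0,T]$ with $l\le\Theta_T<l+1$. On $K_l$, the time-$T$ map is injective, with Jacobian determinant at least $e^{cl-T\operatorname{tr}\hat R}$.

Skew-symmetry of $\hat J$ gives $\frac d{dt}|\xi|\le C\sum_k(1+1/\nu_k^\varepsilon)$. By the Cauchy–Schwarz inequality, the image of $K_l$ lies in a ball of radius $C\sqrt{l+1}$. Therefore

$$\operatorname{vol}K_l\le C(l+1)^{n/2}e^{-cl},$$

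uniformly in $\varepsilon$. These bounds are summable. By Step 2, the smallest $l$ for which $K_l$ is nonempty tends to infinity. This proves part 2.

3. The function $\mu(h(\xi))$ is homogeneous of degree two, so the set where it equals one is null. Exhaust $B\cap\{\mu<1\}$ and $B\cap\{\mu>1\}$ in measure by compact sets. Then apply part 1 of Theorem 1 and part 2 above.

4. Each $1/(\sigma^\top\alpha)$ is a geometric series in $P$ with nonnegative coefficients. Each $q_{j,\alpha}$ is linear in $P$ with nonnegative coefficients. By (10), $\sum_{|\alpha|=m}V_\alpha h^\alpha$ is a sum of monomials in $(h,P)$ with nonnegative coefficients. By Hölder's inequality, its logarithm is convex in the logarithmic variables, and it is clearly nondecreasing. Both properties pass to the upper limit.

Finally, if $\sigma_j<0$, then $\hat h_j(t;z)\ge e^{-\sigma_jt}z_j$ leaves $\mathcal D_0$ whenever $z_j>0$. This replaces the use of Lemma 5 in Step 1, and the rest is unchanged. ∎

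**Remark 2.** [Stability margin] A disturbance $\xi$ can be amplified by any factor less than $\mu(h(\xi))^{-1/2}$ without leaving $\mathcal A$, and by no larger factor. By part 4, the requirement that given modal energies be tolerated is a convex constraint on the logarithms of the loads.

### 4.3 The finiteness condition

**Lemma 6.** [Generic damping] Let Assumptions 1–3 hold, and fix $b_{kj}$ and $P_k$. For almost every $(\gamma_1,\dots,\gamma_N)\in(0,\infty)^N$, either (S) or (U) holds, and every $\mathcal D_\eta$ with $\eta>0$ contains finitely many critical orbits.

*Proof.* The set where some $\sigma_j=0$ is null. A nonzero critical orbit is a point $h$, with support $S$, at which $\partial_j\psi=\gamma_j/2$ for all $j\in S$.

The restriction of $\psi$ to $\mathbb R^S$ is analytic on the open set $\{h\in\mathbb R^S:(|h_j|)_j\in\mathcal D\}$. By Sard's theorem, for almost every $\gamma$ and every $S$, the vector $(\gamma_j/2)_{j\in S}$ is a regular value of its gradient. The solutions are then isolated in that open set. Only finitely many of them lie in the compact set $\mathcal D_\eta$. ∎

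## 5 Application to DC Networks with Constant Power Loads

Consider a network in which all sources have voltage $E$. Every other bus has a capacitor and is connected to a source through some path of lines. Let $\Gamma$ be the line–bus incidence matrix without the source columns, which has full column rank. The model of [1, Sec. 5], with the line impedances multiplied by $\varepsilon^2$, is

$$\varepsilon^2(\mathcal L\,\dot i+\mathcal Z\,i)=\Gamma(v-E\mathbb 1),\qquad \mathcal C\dot v=-\Gamma^\top i-\mathcal Yv-\operatorname{col}(P_k/v_k).\tag{11}$$

Here $\mathcal L,\mathcal Z,\mathcal C$ are diagonal and positive definite, and $0\ne P\ge0$. The shunt conductance matrix $\mathcal Y\ge0$ may be zero.

With $x=\operatorname{col}(\varepsilon\mathcal Li,\mathcal Cv)$, this is (1) with

$$\mathcal M=\begin{bmatrix}\mathcal L^{-1}&0\\0&\mathcal C^{-1}\end{bmatrix},\qquad J=\begin{bmatrix}0&\Gamma\\-\Gamma^\top&0\end{bmatrix},\qquad R=\begin{bmatrix}\mathcal Z&0\\0&\mathcal Y\end{bmatrix}.$$

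The implicit function theorem gives an equilibrium with $\bar v=E\mathbb 1+O(\varepsilon^2)$, so Assumption 1 holds. A lossless motion with identically zero currents has $\Gamma v=0$ and hence vanishes, so Assumption 2 holds. The kernel of $J$ consists of circulating currents, so $c_k\perp\ker\hat J$.

Define the modes by

$$\Gamma^\top\mathcal L^{-1}\Gamma\phi_j=\omega_j^2\,\mathcal C\phi_j,\qquad \mathcal C[\phi_j]=1,\qquad \iota_j=\mathcal L^{-1}\Gamma\phi_j/\omega_j .$$

Under Assumption 3, the data of Section 4 are

$$b_{kj}=\frac{|(\phi_j)_k|}E,\qquad 2\gamma_j=\mathcal Y[\phi_j]+\mathcal Z[\iota_j],\qquad h_j=\big(\phi_j^\top\mathcal C(v-\bar v)\big)^2+\varepsilon^2\big(\iota_j^\top\mathcal L(i-\bar i)\big)^2 .$$

### 5.1 Single-port system

Take one line with parameters $\varepsilon^2L$ and $\varepsilon^2r_\ell$, a capacitor $C$ and a shunt resistor $r_p\le\infty$. Put

$$p=\frac{P}{E^2\,(1/r_p+r_\ell C/L)} .$$

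Case (S) is $p<1$. With $w=\sqrt{1-h/(CE^2)}$, the series (6) sums to $\psi=-P\log\frac{1+w}2$. Equation (7) becomes

$$\dot h=2\gamma h\Big(\frac{2p}{w(1+w)}-1\Big).$$

Thus $\mathcal A=\{w(1+w)>2p\}$. In terms of the shifted Hamiltonian, the ROA converges in measure to

$$\mathcal S<\tfrac14CE^2\big(1-4p+\sqrt{1+8p}\,\big).$$

The oval of [1] tends to $\mathcal S<\frac12CE^2(1-Pr_p/E^2)^2$ if $Pr_p<E^2$, and is unavailable otherwise. For example, take a pure CPL with twice the minimum stabilizing capacitance, so that $p=1/2$. The limiting ROA then contains exactly the oscillations with voltage amplitude below $E\sqrt{(\sqrt5-1)/2}\approx0.786\,E$.

### 5.2 Multi-port networks

**Corollary 1.** [Arbitrary topology] Fix $\Gamma,\mathcal C,\mathcal Y,P$ and $E$ in (11). For almost all line inductances and resistances $(\mathcal L,\mathcal Z)$, the following hold.

1. For each $\eta\in(0,1)$ there is $\varepsilon_0>0$ with this property. For every $\varepsilon<\varepsilon_0$, almost every solution either converges to the operating point or has some load voltage fall below $\eta$ times its equilibrium value.
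2. If all $\sigma_j>0$, then in the coordinates $\xi$ the ROA converges locally in measure to $\{\mu(h)<1\}$. In any bounded set, the initial states that neither converge nor collapse in finite time have volume tending to zero.
3. Otherwise, in any bounded set, the initial states that do not collapse in finite time have volume tending to zero.

*Proof.* By Theorems 1 and 2 and Lemma 6, it suffices to prove two facts for almost every $\mathcal L$. The frequencies must be rationally independent, and the affine map $\mathcal Z\mapsto\gamma$ must be onto.

Let $m$ be the number of non-source buses, and put $w_e=1/\mathcal L_{ee}$. The $\omega_j^2$ are the eigenvalues of $\sum_ew_eg_eg_e^\top$, where $g_e^\top$ is the $e$th row of $\Gamma\mathcal C^{-1/2}$. Order the lines so that $g_1,\dots,g_m$ are linearly independent. By the Cauchy–Binet formula, the $r$th elementary symmetric function of the $\omega_j^2$ is a polynomial in $w$ whose lexicographically leading monomial is $w_1\cdots w_r$. These $m$ polynomials are therefore algebraically independent.

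An integer relation $\sum_jn_j\omega_j=0$ forces the vanishing of the product of $\sum_j\pm n_j\omega_{\pi(j)}$ over all signs and permutations. This product is a nonzero symmetric polynomial in the $\omega_j^2$, and hence a nonzero polynomial in $w$. There are countably many relations, so Assumption 3 holds for almost every $w$.

Algebraic independence also shows that the matrix $(\partial\omega_j^2/\partial w_e)$ has rank $m$ for almost every $w$. Its entries are $(\Gamma\phi_j)_e^2=\mathcal L_{ee}^2\,\omega_j^2\,(\iota_j)_e^2$. So the matrix with entries $(\iota_j)_e^2$ has rank $m$, and $\mathcal Z\mapsto\gamma$ is onto. ∎

**Remark 3.** [Equal time constants] Suppose that $\mathcal Y=0$ and $\mathcal L=\tau\mathcal Z$. Then $\Sigma(0)>0$ whenever $\mathcal C_{kk}>\tau P_k/E^2$ at every bus, which is the limiting form of the capacitor rule of [5]. Indeed, a lossless motion orthogonal to $\ker\hat J$ stores on average half its energy in the lines and half in the capacitors. Parts 1 and 2 of Theorem 1 then apply without any genericity assumption, and so does Theorem 2 if the frequencies are rationally independent.

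## 6 Conclusion and future works

For P<sub>w</sub>H systems with quadratic energy and fast interconnection, the averaged dynamics admits no stable oscillation. In DC networks with generic line parameters and small enough impedances, almost every trajectory either returns to the operating point or crosses a prescribed undervoltage level. For nonresonant frequencies, the limit of the ROA is given by the recursion (10).

Three questions remain open. The threshold $\varepsilon_0$ comes from compactness and may depend on the network and on $\eta$, so an explicit bound would be useful. For resonant frequencies, we have proved arbitrarily deep sags but not finite-time collapse. Finally, the proofs use that every power port is an ideal load. Constant power sources and current-limited loads require other arguments.
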